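\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oi}{\mathcal{O}_\infty}

\title{\bf Adding virtual measurements of every order\\ by pulsed signal injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a smooth control-affine system and an exponentially stabilizing control law that uses finitely many iterated Lie derivatives of the output. We show that this law can be implemented from the actual output by injecting short pulses of a suitable shape. The proof includes the demodulator in the loop and holds for all time. Without noise, the state follows the ideal trajectory up to an explicit ripple of order $\eps$ and an error of order $\eps^{3-\kappa}$, for any $\kappa>0$; usual signal injection leaves an error of order $\eps^2$ for a ripple of the same order. With Lie derivatives of order at most $k$ and measurement noise bounded by a small $\delta$, the steady-state error between pulses can be made of order $\delta^{3/(k+3)}$. On a three-dimensional example, no causal controller with a fixed input bound achieves a better order.
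\end{abstract}

\section{Introduction}
A sensor may say very little about the state near the point where a system has to operate. Signal injection remedies this by shaking the input and reading additional, ``virtual'', measurements in the response. Three questions then arise: which measurements can be gained, whether they can safely be fed back once demodulated, and how much the system must be disturbed to get them.

We study these questions for the multivariable system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad y=h(x)+\nu,
\end{equation}
where $(x,u,y)\in\R^n\times\R^m\times\R^p$, the maps $f,g,h$ are $\mathcal C^\infty$, and the noise $\nu$ is locally integrable. Let $g_1,\dots,g_m$ be the columns of $g$, and $g_0:=f$. To a word $w=i_1\dots i_l$ of length $|w|=l\ge0$ on the letters $0,\dots,m$ we attach the virtual output $h_w:=L_{g_{i_1}}\cdots L_{g_{i_l}}h$. We fix any order $k\ge1$ and set
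\[
H:=(h_w)_{|w|\le k}.
\]
Theorem~\ref{thm:main} shows that a smooth exponentially stabilizing law based on $H(x)$ can be implemented from $y$, with a demodulator that does not depend on $f,g,h$. For analytic systems there is nothing more to measure, since two states at which all the $h_w$ agree are indistinguishable~\cite{HK}.

Virtual measurements were formalized by Combes, Jebai, Malrait, Martin and Rouchon~\cite{CJMMR}. Their main theorem states that a signal of period $\eps$ makes $L_gh$ appear in the output, and that the closed loop follows the ideal one up to a ripple of order $\eps$ and an error of order $\eps^2$. Surroop, Combes, Martin and Rouchon obtained further virtual outputs by third-order averaging~\cite{third}, and treated the excitation due to pulse width modulation~\cite{pwm}. Better filters are given in~\cite{Yi}, and demodulators of arbitrary order in~\cite{demod}. In~\cite{CJMMR,pwm} the averaging theorem concerns a controller fed with ideally demodulated signals, and the estimator is studied separately. Moreover the $\eps^2$ error is a true bias: higher-order averaging~\cite{SVM} describes it but does not remove it.

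We improve the theorem of~\cite{CJMMR} in three respects. All the $h_w$ become available. The estimates hold for the actual loop, with its demodulator and with small deterministic noise. Finally, for the same orders of injected amplitude and of ripple, the noise-free error drops from $\eps^2$ to $\eps^{3-\kappa}$, and to $\eps^3$ in steady state. The comparison has to be made at equal ripple, because without noise one could just inject a weaker signal. Theorem~\ref{thm:low} shows that the resulting steady-state trade-off between ripple, bias and bounded noise is optimal in the worst case over systems. In exchange we need more smoothness than~\cite{CJMMR}, and the shape of the injected signal is no longer arbitrary. We do not estimate the constants, which may be large.

Several ingredients are borrowed. Test pulses are used for electrical motors in the INFORM method~\cite{Schroedl}. Alternating observation and control phases goes back to Coron~\cite{Coron} and to Shim and Teel~\cite{ST}; see also the control templates of~\cite{ABGSS}. These three works prove stabilizability, whereas we quantify how well a given closed loop is reproduced. We use the Chen--Fliess expansion~\cite{Fliess}, and our pulses are a finite-order relative of universal inputs~\cite{Sussmann,WS}. Demodulation by inverting a Gram matrix appears in~\cite{demod}. The extrapolation and the summation of local errors come from numerical integration~\cite{HNW}, and the lower bound exploits the classical quadratic obstruction to controllability, see~\cite{BM}.

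Section~\ref{sec:main} describes the control law and proves the main theorem. Section~\ref{sec:demod} constructs the pulses and analyzes the demodulator. Section~\ref{sec:ex} works out an example on which the steady-state estimates cannot be improved.

\section{Signal injection by short pulses}\label{sec:main}
We start from a control law
\begin{equation}\label{eq:law}
u=\alpha(\eta,Y,t),\qquad \dot\eta=a(\eta,Y,t),
\end{equation}
designed as if $Y=H(x)$ were measured. The maps $\alpha,a$ are $\mathcal C^\infty$; they and each of their derivatives are bounded for $t\ge0$ and $(\eta,Y)$ in any compact set. The ideal closed loop is
\begin{equation}\label{eq:ideal}
\dot{\bar x}=f(\bar x)+g(\bar x)\bar u,\qquad
\dot{\bar\eta}=a\bigl(\bar\eta,H(\bar x),t\bigr),\qquad
\bar u:=\alpha\bigl(\bar\eta,H(\bar x),t\bigr).
\end{equation}
We write it $\dot{\bar Z}=F(\bar Z,t)$, with $\bar Z:=(\bar x,\bar\eta)$. Its origin is assumed exponentially stable in the following sense: there are $\lambda>0$ and an open set $\Omega\ni0$ such that each compact subset of $\Omega$ admits a constant $c$ with
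\begin{equation}\label{eq:stab}
|\bar Z(t)|\le c\,e^{-2\lambda(t-t')}|\bar Z(t')|,\qquad t\ge t'\ge0,
\end{equation}
whenever $\bar Z(t')$ lies in this subset. If $F$ does not depend on $t$, this is ordinary exponential stability, and $\Omega$ may be taken to be the whole region of attraction.

For a bounded input $u$ and $u_0:=1$, define the iterated integrals
\[
I_w[u](\sigma):=\int_{0<\sigma_1<\dots<\sigma_l<\sigma}u_{i_1}(\sigma_1)\cdots u_{i_l}(\sigma_l)\,d\sigma_1\cdots d\sigma_l,\qquad I_\emptyset[u]:=1.
\]
Let $s:\R\to\R^m$ be bounded, measurable and zero outside $[0,1)$, and let $S(\sigma):=\int_0^\sigma s$. We call $s$ a \emph{probing pulse} if
\begin{itemize}
\item[(P1)] $S(1)=0$, $\int_0^1S=0$, and $\int_0^1S_is_l=0$ for $1\le i,l\le m$;
\item[(P2)] the functions $I_w[s]$, $|w|\le k+2$, are linearly independent on $[0,1]$.
\end{itemize}
These conditions involve only $m$ and $k$. Lemma~\ref{lem:pulse} provides piecewise constant probing pulses.

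The pulses have width $\eps$ and are repeated with period $T$. We allow a brief start-up during which they are narrower and closer together: given $0<T_0\le T$, set
\[
T_j:=\min(2^jT_0,T),\qquad \eps_j:=\eps T_j/T,\qquad t_0:=0,\qquad t_{j+1}:=t_j+T_j.
\]
The start-up lasts less than $2T$, and is absent if $T_0=T$. On $[t_j,t_{j+1})$ the fast time is $\sigma:=(t-t_j)/\eps_j$, and the law~\eqref{eq:law} is replaced by
\begin{equation}\label{eq:mod}
u=v+s(\sigma),\qquad v:=\alpha\bigl(\eta,\widehat Y(t),t\bigr),\qquad \dot\eta=a\bigl(\eta,\widehat Y(t),t\bigr).
\end{equation}
The signal $\widehat Y$ is built as follows. From $u$ and $y$ on $[t_j,t_j+\eps_j]$, the least-squares formula~\eqref{eq:est} of section~\ref{sec:demod} gives an estimate $Y_j$ of $H(x(t_j))$. Fix an integer $N\ge1$. On $[t_j,t_{j+1})$, $\widehat Y$ is zero if $j<N$; otherwise it is the polynomial of degree less than $N$ that takes the value $Y_i$ at $t_i$ for $j-N\le i<j$. This law is causal.

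The noise enters the result through
\[
\mu:=\sup_{j\ge0}\ \eps_j^{-k-1}\int_{t_j}^{t_j+\eps_j}|\nu(t)|\,dt.
\]
With $f_v:=f+gv$, and primes denoting Jacobians in $x$, the second-order ripple is
\[
R(x,v,\sigma):=\sum_{i=1}^m(f_v'g_i-g_i'f_v)(x)\int_0^\sigma S_i+\sum_{i,l=1}^m(g_l'g_i)(x)\int_0^\sigma S_is_l.
\]
By (P1), both $S$ and $R$ vanish for $\sigma\ge1$, that is, between the pulses.

\begin{thm}\label{thm:main}
Under the above assumptions, fix $k,N\ge1$, a probing pulse $s$ and a compact set $\mathcal K\subset\Omega$, and let $j_*:=N^2$. There is $c_0>0$ such that the following holds whenever $T$, $\eps/T$ and $\mu$ are at most $c_0$.

From each initial condition in $\mathcal K$, the closed loop \eqref{eq:sys}, \eqref{eq:mod} has a unique solution on $[0,\infty)$, and $u=\Oi(1)$. Let $(\bar x,\bar\eta)$ solve~\eqref{eq:ideal} from the same initial condition, and set
\[
\Delta(t):=\frac{\eps^3}{T}+\mu+(T^N+T_0)\,e^{-\lambda t}.
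\]
Then, for all $j\ge0$ and $t\in[t_j,t_{j+1})$,
\begin{subequations}\label{eq:main}
\begin{align}
x&=\bar x+\eps_j\,g(\bar x)S(\sigma)+\eps_j^2R(\bar x,\bar u,\sigma)+\Oi(\Delta),\label{eq:mainx}\\
\eta&=\bar\eta+\Oi(\Delta),\label{eq:maineta}\\
y&=h(\bar x)+\eps_j\,h'(\bar x)g(\bar x)S(\sigma)+\nu+\Oi(\eps_j^2+\Delta),\label{eq:mainy}\\
\widehat Y&=H(\bar x)+\Oi(\Delta)\qquad\text{if }j\ge j_*.\label{eq:mainY}
\end{align}
\end{subequations}
If $(\bar x,\bar\eta)$ is instead started from the actual state at time $t_{j_*}$, then \eqref{eq:main} holds for $j\ge j_*$ with the term $T_0$ deleted from $\Delta$.
\end{thm}

Here $\Oi(b)$ is a quantity of norm at most $Cb$. The constants $c_0$ and $C$ do not depend on $\eps$, $T$, $T_0$, $\nu$, $j$, $t$, or the initial condition in $\mathcal K$. The terms of the theorem have simple origins:
\begin{itemize}
\item during a pulse the state has the usual ripple of order $\eps$;
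\item once the pulse is over only a displacement of order $\eps^3$ remains, and there are $1/T$ pulses per unit time;
\item reading a virtual output of order $k$ amplifies the noise by $\eps^{-k}$, which gives $\mu$;
\item extrapolating between pulses costs $T^N$, and starting without any estimate costs $T_0$; both effects fade as the ideal solution settles.
\end{itemize}

\begin{proof}
We compare the actual state with a state from which the current pulse is removed, and then compare the latter with the ideal solution. The constant $c_0\le\frac12$ is decreased finitely many times, and $C$ may change from line to line.

\emph{Step 1: localization.}
Take a compact neighborhood $\mathcal K_1\subset\Omega$ of $\mathcal K\cup\{0\}$. By~\eqref{eq:stab}, there is $\rho$ such that the ideal solutions starting in $\mathcal K_1$, at any time, have norm at most $\rho-1$. Multiply $f,g,h$ by a compactly supported smooth function equal to $1$ near $\{|x|\le\rho\}$. The new map $H$ is bounded by some $H_{\max}$.

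For $j\ge N$, the gaps between $t_{j-N},\dots,t_{j+1}$ lie in $[2^{-N}T_j,T_j]$. By Lagrange's formula there is thus $\Lambda\ge1$, depending only on $N$, such that on $[t_j,t_{j+1})$
\begin{equation}\label{eq:lagr}
|\widehat Y|+T_j\Bigl|\frac{d\widehat Y}{dt}\Bigr|\le\Lambda\max_{j-N\le i<j}|Y_i|,
\end{equation}
whatever the data $Y_i$. Multiply $\alpha,a$ by a compactly supported smooth function of $(\eta,Y)$ equal to $1$ when $|\eta|\le\rho$ and $|Y|\le\Lambda(H_{\max}+1)$.

We work with the truncated maps until Step~6. They are bounded, as are all their derivatives, and the states and inputs below are $\Oi(1)$. The ideal solutions starting in $\mathcal K_1$ are unchanged. We denote by $\Phi(t,t',z)$ the ideal solution equal to $z$ at time $t'$.

\emph{Step 2: the estimates $Y_j$.}
Set $v_j:=v(t_j)$, and let $\omega_j$ be the supremum of $|v-v_j|$ on $[t_j,t_j+\eps_j]$. Suppose that $|Y_i|\le H_{\max}+1$ for all $i<j$. On $[t_j,t_{j+1})$ the signal $\widehat Y$ is a known polynomial, so the solution extends uniquely to this interval. By~\eqref{eq:lagr}, $\omega_j\le C\eps_j/T_j=C\eps/T$. For $c_0$ small, proposition~\ref{prop:est} then shows that $Y_j$ is well defined and that
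\begin{equation}\label{eq:sample}
|Y_j-H(x(t_j))|\le C(\eps^3+\mu)\le1.
\end{equation}
By induction the solution exists for all time, \eqref{eq:sample} holds for all $j$, and $|\widehat Y|\le\Lambda(H_{\max}+1)$.

\emph{Step 3: the effect of one pulse.}
On $[t_j,t_{j+1})$ let $\xi$ solve $\dot\xi=f(\xi)+g(\xi)v(t)$ with $\xi(t_j)=x(t_j)$, and define
\[
Z:=(\xi,\eta),\qquad Z_j:=Z(t_j),\qquad D_j:=\sup_{[t_j,t_{j+1})}|\widehat Y-H(\xi)|.
\]
We have $D_j\le C$. Since $v=\alpha(\eta,H(\xi),t)+\Oi(D_j)$ and $\dot Z$ is bounded, we also have
\begin{equation}\label{eq:osc}
\omega_j\le C(\eps_j+D_j).
\end{equation}
Let $\chi:=\xi+\eps_jg(\xi)S(\sigma)+\eps_j^2R(\xi,v_j,\sigma)$. During the pulse, differentiate $\chi$, and expand $f(\chi)+g(\chi)(v+s)$ around $\xi$. Both results are equal to
\[
f_v+gs+\eps_j\sum_if_{v_j}'g_i\,S_i+\eps_j\sum_{i,l}g_l'g_i\,S_is_l+\Oi(\eps_j^2+\eps_j\omega_j),
\]
with all maps evaluated at $\xi$. As $\chi(t_j)=x(t_j)$, Gronwall's lemma gives $x-\chi=\Oi(\eps_j^3+\eps_j^2\omega_j)$ during the pulse. After the pulse, $\chi=\xi$ solves the same equation as $x$. With~\eqref{eq:osc}, we get on the whole of $[t_j,t_{j+1})$
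\begin{equation}\label{eq:one}
x=\xi+\eps_jg(\xi)S(\sigma)+\eps_j^2R(\xi,v_j,\sigma)+\Oi(\eps_j^3+\eps_j^2D_j).
\end{equation}
Hence $Z$ satisfies $\dot Z=F(Z,t)+\Oi(D_j)$ on this interval, and jumps by $\Oi(\eps_j^3+\eps_j^2D_j)$ at $t_{j+1}$. Since $\eps_j^3\le T_j\eps^3/T$ and $\eps_j^2\le T_j$, the local error $q_j:=Z_{j+1}-\Phi(t_{j+1},t_j,Z_j)$ satisfies
\begin{equation}\label{eq:local}
|q_j|\le CT_j\bigl(\eps^3/T+D_j\bigr).
\end{equation}

\emph{Step 4: the error fed to the controller.}
The signal $H(\xi)$ is not smooth across the times $t_i$, so the usual extrapolation estimate does not apply to it. For $j\ge N$ we therefore introduce, on $[t_{j-N},t_{j+1})$, the ideal solution $\widetilde Z=(\widetilde x,\widetilde\eta):=\Phi(\cdot,t_{j-N},Z_{j-N})$. By Step~3 and Gronwall's lemma, on this interval
\begin{equation}\label{eq:window}
|Z-\widetilde Z|\le C\Bigl(\eps^3+T\max_{j-N\le i\le j}D_i\Bigr).
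\end{equation}
The $N$-th time derivative of $H(\widetilde x)$ is a function of $(\widetilde Z,t)$, uniformly Lipschitz in $\widetilde Z$. It vanishes at $\widetilde Z=0$, which is an equilibrium, hence it is $\Oi(|Z_{j-N}|)$. So the polynomial interpolating $H(\widetilde x)$ at $t_{j-N},\dots,t_{j-1}$ differs from $H(\widetilde x)$ by $\Oi(T^N|Z_{j-N}|)$ on $[t_j,t_{j+1})$.

The difference between this polynomial and $\widehat Y$ is bounded by applying~\eqref{eq:lagr} to the data $Y_i-H(\widetilde x(t_i))$, which are controlled by \eqref{eq:sample} and~\eqref{eq:window}. The difference $H(\widetilde x)-H(\xi)$ is controlled by~\eqref{eq:window}. Adding the three errors and absorbing the term $CTD_j$ in the left-hand side, we find
\begin{equation}\label{eq:rec}
D_j\le C\Bigl(T^N|Z_{j-N}|+\eps^3+\mu+T\max_{j-N\le i<j}D_i\Bigr),\qquad j\ge N.
\end{equation}
In particular $M_l:=\sup_{j\ge lN}D_j$ satisfies $M_0\le C$ and $M_{l+1}\le C(T^N+\eps^3+\mu)+CTM_l$. After $N$ iterations,
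\begin{equation}\label{eq:rough}
D_j\le C(T^N+\eps^3+\mu),\qquad j\ge j_*.
\end{equation}

\emph{Step 5: comparison with the ideal solution.}
We treat the two initializations together. Let $j_0\in\{0,j_*\}$ and $\bar Z:=\Phi(\cdot,t_{j_0},Z_{j_0})$, the term $T_0$ being deleted from $\Delta$ when $j_0=j_*$. Since $t_{j_0}\le j_*T$ and $(\dot x,\dot\eta)$ is bounded, $Z_{j_0}\in\mathcal K_1$ for $c_0$ small. Hence $|\bar Z(t)|\le Ce^{-2\lambda t}$. Set $e_j:=|Z_j-\bar Z(t_j)|$ for $j\ge j_0$. We have the telescoping sum
\[
Z_j-\bar Z(t_j)=\sum_{i=j_0}^{j-1}\bigl[\Phi(t_j,t_{i+1},Z_{i+1})-\Phi(t_j,t_{i+1},Z_{i+1}-q_i)\bigr].
\]
Both $Z_{i+1}$ and $Z_{i+1}-q_i$ lie within $Ce_i+|q_i|$ of $\bar Z(t_{i+1})$. If these distances are at most the radius $\rho_0$ of lemma~\ref{lem:inc} (see the appendix) for $j_0\le i<j$, that lemma yields
\begin{equation}\label{eq:fan}
e_j\le C\sum_{i=j_0}^{j-1}e^{-2\lambda(t_j-t_{i+1})}|q_i|.
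\end{equation}
Comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{i<j}T_i\,e^{-\lambda(t_j-t_{i+1})}\le e^{\lambda T}/\lambda.
\end{equation}
For $i<j_*$, \eqref{eq:local} gives $|q_i|\le CT_0$. For $i\ge j_*$ we use \eqref{eq:local} and~\eqref{eq:rough}. It follows that every $|q_i|$, and the right-hand side of~\eqref{eq:fan} for every $j$, are at most $C(\eps^3/T+\mu+T)\le Cc_0$. For $c_0$ small, \eqref{eq:fan} therefore holds for all $j\ge j_0$, by induction.

It remains to obtain the decaying factor in $\Delta$. The quantities
\[
D^*:=\sup_{j\ge j_*}\frac{D_j}{\Delta(t_j)},\qquad e^*:=\sup_{j\ge j_0}\frac{e_j}{\Delta(t_j)}
\]
are finite, because $\Delta\ge\eps^3/T$. Note that $\Delta(t')\le e^{\lambda(t-t')}\Delta(t)$ for $t'\le t$. In~\eqref{eq:fan}, terms with $i<j_*$ occur only if $j_0=0$, and they contribute at most $CT_0e^{-\lambda t_j}$. For the others, $|q_i|\le CT_i(1+D^*)\Delta(t_i)$. With~\eqref{eq:sum}, this gives
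\[
e^*\le C(1+D^*).
\]
For $j_*\le j<j_*+N$, the time $t_j$ is bounded and \eqref{eq:rough} gives $D_j\le C\Delta(t_j)$. For $j\ge j_*+N$, insert $|Z_{j-N}|\le Ce^{-\lambda t_j}+Ce^*\Delta(t_j)$ in~\eqref{eq:rec}. Altogether,
\[
D^*\le C(1+T^Ne^*+TD^*)\le C(1+TD^*).
\]
For $c_0$ small, we conclude that $D^*\le C$ and $e^*\le C$.

\emph{Step 6: conclusion.}
Let $j\ge j_0$ and $t\in[t_j,t_{j+1})$. We have $T_jD_j\le C\Delta(t)$, by Step~5 if $j\ge j_*$, and because $T_j\le2^{j_*}T_0$ and $t\le j_*T$ otherwise. Therefore
\[
|Z(t)-\bar Z(t)|\le C(e_j+T_jD_j)\le C\Delta(t).
\]
This proves~\eqref{eq:maineta} and, with $D^*\le C$, also~\eqref{eq:mainY}. During the pulse, \eqref{eq:osc} gives $|v_j-\bar u(t)|\le C(\eps_j+D_j+\Delta(t))$. Replacing $(\xi,v_j)$ by $(\bar x,\bar u)$ in~\eqref{eq:one} thus costs $\Oi(\Delta)$, which proves~\eqref{eq:mainx}. A Taylor expansion of $h$ gives~\eqref{eq:mainy}.

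Finally, the case $j_0=0$ shows that $|(x,\eta)|\le\rho-1+C(\eps+\Delta)<\rho$ for $c_0$ small. With the bound on $\widehat Y$ from Step~2, this means that the truncations are never active along $(x,\eta,\widehat Y)$. The solution is therefore that of the original closed loop.
\end{proof}

For $1\le r\le\infty$ we measure the noise by $\|\nu\|_r:=\sup_{t\ge0}\|\nu\|_{L^r(t,t+1)}$. Thus $r=\infty$ bounds its amplitude and $r=2$ its power.

\begin{crl}\label{cor:tuning}
Under the assumptions of theorem~\ref{thm:main}, the following tunings are valid for $\eps$ small enough.
\begin{enumerate}
\item[(i)] Let $\nu=0$ and $0<\kappa<1$. With $N\ge3/\kappa$ fixed, $T=\eps^\kappa$ and $T_0=\eps^3$, the estimates~\eqref{eq:main} hold from the common initial condition with $\Delta$ replaced by $\eps^{3-\kappa}$.
\item[(ii)] Let $T_0=T\le c_0$ be fixed, and $\|\nu\|_r\le\delta\le c_0\eps^{k+1/r}$. Then, as $t\to\infty$ between the pulses (the times $t_j$ included),
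\[
\limsup|(x,\eta)(t)|\le C\bigl(\eps^3+\delta\,\eps^{-k-1/r}\bigr),
\]
where $C$ now depends on $T$. For small $\delta>0$ and $\eps=\delta^{1/(k+3+1/r)}$, this is of order $\delta^{3/(k+3+1/r)}$.
\end{enumerate}
\end{crl}
\begin{proof}
In (i), $\mu=0$ and $T^N+T_0\le2\eps^3$. In (ii), H\"older's inequality gives $\mu\le\delta\eps^{-k-1/r}$, the ideal solution tends to $0$, and $S$ and $R$ vanish at the times considered.
\end{proof}

\begin{rmk}
Take $N=2$ and $T_0=T=\eps/c_0$. The injected signal is then periodic with a fixed shape and a period of order $\eps$, as in~\cite{CJMMR}. Without noise, the last assertion of theorem~\ref{thm:main} gives the error $\Oi(\eps^2)$ of~\cite{CJMMR} after four periods, now for every $k$ and with the demodulator in the loop.
\end{rmk}

\section{Extracting the virtual outputs}\label{sec:demod}
The estimate $Y_j$ is obtained by fitting the output, during the $j$-th pulse, with the iterated integrals of the input. Let $u^j(\sigma):=u(t_j+\eps_j\sigma)$ for $\sigma\in[0,1]$. For an input $u$ on $[0,1]$, let $\varphi[u]$ be the column $(I_w[u])_{|w|\le k+2}$, and $\Gamma[u]:=\int_0^1\varphi[u]\varphi[u]^{\mathsf T}d\sigma$. For each component of $y$, we set
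\begin{equation}\label{eq:est}
(Y_j)_w:=\eps_j^{-|w|}\Bigl(\Gamma[u^j]^{-1}\int_0^1\varphi[u^j](\sigma)\,y(t_j+\eps_j\sigma)\,d\sigma\Bigr)_w,\qquad |w|\le k.
\end{equation}
The fit uses the whole applied input $v+s$. The response to the feedback is thus accounted for by the regressors, and is not amplified by the gain $\eps_j^{-k}$. This is why the bound~\eqref{eq:sample} contains no past estimation error.

\subsection{Existence of probing pulses}
\begin{lem}\label{lem:pulse}
For all $m,k\ge1$ there is a piecewise constant probing pulse whose values are $0$ or, up to sign, vectors of the canonical basis of $\R^m$.
\end{lem}
\begin{proof}
Let $\mathcal A$ be the algebra of real polynomials in noncommuting variables $A_0,\dots,A_m$, modulo the words of length greater than $k+2$. The monomials $A_w:=A_{i_1}\cdots A_{i_l}$ with $|w|\le k+2$ form a basis. The path $\Sigma[u]:=\sum_wI_w[u]A_w$ solves
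\begin{equation}\label{eq:sig}
\frac{d\Sigma}{d\sigma}=\Sigma\cdot\Bigl(A_0+\sum_{i=1}^mu_iA_i\Bigr),\qquad\Sigma(0)=1.
\end{equation}
The $I_w[u]$ are linearly independent on an interval if and only if the values of $\Sigma[u]$ on this interval span $\mathcal A$.

Set $B_0:=A_0$ and $B_i:=A_0+A_i$ for $i\ge1$. Piecewise constant inputs whose values are $0$ or basis vectors produce as endpoints all the products
\[
e^{\tau_1B_{i_1}}\cdots e^{\tau_lB_{i_l}},\qquad\tau_1,\dots,\tau_l>0.
\]
These products span $\mathcal A$. Indeed, a linear form vanishing on them gives a polynomial in $\tau$ that vanishes on an open set, hence identically. Its constant coefficient and its coefficient of $\tau_1\cdots\tau_l$ show that the form vanishes on $1$ and on every $B_{i_1}\cdots B_{i_l}$, hence on $\mathcal A$.

Suppose the path of such an input spans a proper subspace $V$. Its endpoint $E$ is invertible, so one of the above products, multiplied on the left by $E$, lies outside $V$. Appending the corresponding input increases the dimension of the span. After finitely many steps we get an input on some interval $[0,L]$ whose path spans $\mathcal A$. Compress it in time to $[0,\frac14]$. Apart from the change of variable, this multiplies $I_w$ by $(4L)^{-|w|}$, so independence is preserved.

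This defines $s$ on $[0,\frac14]$, and (P2) holds for any extension. We choose
\begin{equation}\label{eq:sym}
s(\sigma)=-s(\tfrac12-\sigma)\ \text{ on }(\tfrac14,\tfrac12),\qquad s(\sigma)=-s(\sigma-\tfrac12)\ \text{ on }[\tfrac12,1).
\end{equation}
Then $S(\frac12-\sigma)=S(\sigma)$ and $S(\frac12+\sigma)=-S(\sigma)$ for $\sigma\in[0,\frac12]$, so $S(1)=0$ and $\int_0^1S=0$. On $[0,\frac12]$ the product $S_is_l$ is odd about $\frac14$, and it repeats on $[\frac12,1]$. Its integral is zero, which completes (P1).
\end{proof}

\begin{rmk}
On the space of bounded signals with the symmetries~\eqref{eq:sym}, $\det\Gamma[s]$ is a continuous polynomial in $s$, and by the proof above it is not identically zero. Probing pulses thus form an open dense subset of this space for the $L^\infty$ norm. Any nonzero multiple of a probing pulse is also one, so the amplitude can be prescribed.
\end{rmk}

\subsection{Accuracy of the estimator and sensitivity to noise}
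\begin{prop}\label{prop:est}
Let $f,g,h$ be smooth with compact support, $s$ a probing pulse and $v_{\max}>0$. There are $\beta,C>0$ with the following property. Suppose $\eps_j\le1$ and $u=v+s(\sigma)$ on $[t_j,t_j+\eps_j]$, where $|v|\le v_{\max}$ and $|v-v(t_j)|\le\beta$. Then $\Gamma[u^j]$ is invertible, and
\[
|Y_j-H(x(t_j))|\le C\Bigl(\eps_j^3+\eps_j^{-k-1}\int_{t_j}^{t_j+\eps_j}|\nu(t)|\,dt\Bigr).
\]
\end{prop}
\begin{proof}
For a constant $b\in\R^m$, the substitution $A_0\mapsto A_0+\sum_ib_iA_i$, with the other letters fixed, is an automorphism of $\mathcal A$. By~\eqref{eq:sig} it sends $\Sigma[s]$ to $\Sigma[b+s]$. So by (P2), $\Gamma[b+s]$ is positive definite for every $b$, and uniformly so for $|b|\le v_{\max}$ by compactness. The map $u\mapsto\Gamma[u]$ is Lipschitz on bounded subsets of $L^\infty$. Taking $b=v(t_j)$ and $\beta$ small, we get $\|\Gamma[u^j]^{-1}\|\le C$.

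Along the trajectory, $h_w(x(t))=h_w(x(t_j))+\sum_{i=0}^m\int_{t_j}^tu_i(\tau)h_{iw}(x(\tau))\,d\tau$. Iterating this identity from the empty word gives the truncated Chen--Fliess expansion
\[
y(t_j+\eps_j\sigma)=\sum_{|w|\le k+2}\eps_j^{|w|}h_w(x(t_j))\,I_w[u^j](\sigma)+\Oi(\eps_j^{k+3})+\nu(t_j+\eps_j\sigma).
\]
The remainder is a finite sum of $(k+3)$-fold integrals of bounded functions over a time at most $\eps_j$. The least-squares fit returns the coefficients of the first sum exactly, and therefore
\[
|(Y_j)_w-h_w(x(t_j))|\le C\eps_j^{-|w|}\Bigl(\eps_j^{k+3}+\int_0^1|\nu(t_j+\eps_j\sigma)|\,d\sigma\Bigr).
\]
The claim follows since $|w|\le k$.
\end{proof}

\section{A worked example and a lower bound}\label{sec:ex}
For $k\ge1$, consider the system
\begin{equation}\label{eq:ex}
\dot x_1=x_1+x_2,\qquad \dot x_2=-3x_2+u,\qquad \dot x_3=-x_3+x_2^2,\qquad y=\frac{x_1x_2^k}{k!}+\nu.
\end{equation}
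The unstable variable $x_1$ is visible only when $x_2\ne0$, and every excursion of $x_2$ disturbs $x_3$. The virtual output $L_g^kh=x_1$ makes the design immediate: with $u=-4x_1$, the $(x_1,x_2)$ subsystem has the double eigenvalue $-1$. Hence \eqref{eq:stab} holds with $\Omega=\R^3$ and $\lambda=\frac14$, and theorem~\ref{thm:main} applies.

We now compare this design with all other controllers. Fix $\delta>0$, $U>0$ and $2\le r\le\infty$. An \emph{experiment} $(\theta,\nu)$ consists of an initial state $(\theta,0,0)$ with $|\theta|\le1$ and a noise with $\|\nu\|_r\le\delta$. An \emph{admissible controller} is a map from measured outputs to inputs with two properties. First, for every $t$, the input on $[0,t]$ depends only on the output on $[0,t]$. Second, in each experiment and on each interval $[0,t]$, the closed loop has exactly one solution, and $|u|\le U$ along it. The controller may use the model, the value of $\delta$ and unlimited memory. We define its steady-state bias and ripple by
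\[
B:=\sup_{(\theta,\nu)}\ \limsup_{n\to\infty,\ n\in\mathbb N}|x(n)|,\qquad
P:=\sup_{(\theta,\nu)}\ \limsup_{t\to\infty}|x_2(t)|.
\]

\begin{thm}\label{thm:low}
There is $c>0$, depending only on $k$, $r$ and $U$, such that every admissible controller for~\eqref{eq:ex} with $B<\infty$ satisfies
\begin{equation}\label{eq:low}
B\ge\frac{P^3}{96\,U},\qquad BP^k\ge\frac\delta3,\qquad B\ge c\,\delta^{3/(k+3+1/r)}.
\end{equation}
\end{thm}
\begin{proof}
Take $b>B$ and $P'>P$. We first bound the excitation. In any experiment, $x_3\ge0$, $|x_2|\le U/3$ and $|\dot x_2|\le2U$. For large integers $n$,
\[
b>x_3(n+1)\ge e^{-1}\int_n^{n+1}x_2^2,
\]
so $\int_t^{t+1}x_2^2\le6b$ for all large $t$. If $|x_2(t)|=z$, then $|x_2|\ge z/2$ on $[t,t+z/(4U)]$, an interval of length less than $1$. Hence $z^3/(16U)\le6b$, that is, $|x_2(t)|^3\le96Ub$ for large $t$. Letting $b$ tend to $B$ gives the first inequality.

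Since $kr\ge2$, the norm of $x_2^k$ in $L^r(t,t+1)$ is at most $(96Ub)^{(k-2/r)/3}(6b)^{1/r}$ for large $t$. So in each experiment, for $t$ large enough,
\begin{equation}\label{eq:Q}
\|x_2^k\|_{L^r(t,t+1)}\le Q:=\min\bigl(C_1b^{(k+1/r)/3},\,P'^k\bigr),
\end{equation}
where $C_1$ depends only on $k,r,U$. It is enough to show $3bQ\ge\delta$: the other two inequalities follow by letting $b\to B$ and $P'\to P$.

Suppose $3bQ<\delta$. We build an experiment in which the noise repeatedly hides a growing error on $x_1$. To do so, we construct experiments $(\theta_i,\nu_i)$, with solutions $x^i$, and increasing integers $n_i$, such that
\[
0\le\theta_i\le1-2^{-i},\qquad\|\nu_i\|_r<\delta,\qquad\nu_i=0\ \text{ on }(n_i,\infty).
\]
Start with $\theta_0=0$, $\nu_0=0$ and $n_0=0$. Given the $i$-th experiment, choose $t^*>n_i$ beyond which $x^i$ satisfies~\eqref{eq:Q}, and $|x^i(n)|<b$ at integer times. For an integer $n>t^*$, set
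\[
n_{i+1}:=n,\qquad\theta_{i+1}:=\theta_i+3be^{-n},\qquad
\nu_{i+1}(t):=\nu_i(t)-3be^{t-n}\,\frac{x_2^i(t)^k}{k!}\,\mathbf 1_{[0,n]}(t).
\]
On a window $(t,t+1)$ with $t\ge t^*$, the $L^r$ norm of $\nu_{i+1}$ is at most $3bQ<\delta$. If $t<t^*$, it is at most $\|\nu_i\|_r+3be^{t^*+1-n}(U/3)^k$. We take $n$ so large that this is less than $\delta$ and that $3be^{-n}\le2^{-i-1}$. The three requirements then hold at rank $i+1$.

On $[0,n]$, the function $x^i+(3be^{t-n},0,0)$ solves~\eqref{eq:ex} with the same input as $x^i$. With the noise $\nu_{i+1}$ it also gives the same measured output. By causality and uniqueness it coincides with $x^{i+1}$ on $[0,n]$. In particular,
\[
x_1^{i+1}(n_{i+1})=x_1^i(n)+3b\ge2b.
\]

The $\theta_i$ increase to some $\theta\le1$. On $[0,n_i]$, all the experiments of rank $l\ge i$ have the same input and measured output, and $x^l=x^i+((\theta_l-\theta_i)e^t,0,0)$. Hence $\nu_l$ converges locally uniformly to some $\nu$, with $\|\nu\|_r\le\delta$. By causality and uniqueness again, the solution of the experiment $(\theta,\nu)$ is $x^i+((\theta-\theta_i)e^t,0,0)$ on $[0,n_i]$. It satisfies $x_1(n_i)\ge2b$ for all $i\ge1$, which contradicts $B<b$.
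\end{proof}

Pulsed injection attains these bounds up to constants. Take $N=1$ and $T_0=T\le c_0$ fixed, with $1/T$ an integer, so that the integers are among the times $t_j$. Under the smallness conditions of corollary~\ref{cor:tuning}(ii), the law~\eqref{eq:mod} is admissible with a bound $U$ independent of $\eps$ and $\delta$, and
\[
B\le C\bigl(\eps^3+\delta\eps^{-k-1/r}\bigr),\qquad
\bigl|P-\eps\max|S|\bigr|\le C\bigl(\eps^3+\delta\eps^{-k-1/r}\bigr).
\]
For small $\delta$ and $\eps=\delta^{1/(k+3+1/r)}$, this matches the first and third inequalities of~\eqref{eq:low}. When $r=\infty$, every $\eps$ between $\delta^{1/(k+1)}$ and $\delta^{1/(k+3)}$ gives $P\le C\eps$ and $B\le C\delta\eps^{-k}$, which matches the second.

The example also shows what is lost with a permanent oscillation. Suppose a family of admissible controllers produces, in every experiment and for large $t$, the ripple $x_2=\eps S(t/\eps)+o(\eps)$, where $S$ is a fixed nonzero continuous $1$-periodic function and the $o(\eps)$ is uniform. This is the form of the ripple in~\cite{CJMMR}. The equation for $x_3$ then gives $x_3=\eps^2\int_0^1S^2+o(\eps^2)$ for large $t$, so a bias of order $\eps^2$ is present whatever the waveform. Together with the second inequality of~\eqref{eq:low}, this gives, for small $\eps$ and some $c'>0$,
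\[
B\ge c'\max\bigl(\eps^2,\delta\eps^{-k}\bigr)\ge c'\delta^{2/(k+2)}.
\]
The exponent $3/(k+3+1/r)$ reached by pulses is strictly larger than $2/(k+2)$, except for $k=1$ and $r=2$, where both equal $2/3$. For the original virtual output $L_gh$ and bounded noise, the bias goes from $\delta^{2/3}$ to the optimal $\delta^{3/4}$.

\section*{Appendix: contraction near the solutions of an exponentially stable system}
The proof of theorem~\ref{thm:main} uses the following standard consequence of exponential stability. We include a proof to make the uniformity of the constants explicit.

\begin{lem}\label{lem:inc}
Let $F$ be smooth, with first and second derivatives in $Z$ bounded uniformly in $(Z,t)$. Assume~\eqref{eq:stab} holds whenever $\bar Z(t')$ lies in a compact neighborhood $\mathcal K_1$ of the origin. Then there are $\rho_0,C>0$ such that, for every solution $\bar Z$ starting in $\mathcal K_1$ at a time $t''\ge0$, all $t\ge t'\ge t''$, and all $z_1,z_2$ within distance $\rho_0$ of $\bar Z(t')$,
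\[
|\Phi(t,t',z_1)-\Phi(t,t',z_2)|\le Ce^{-2\lambda(t-t')}|z_1-z_2|.
\]
\end{lem}
\begin{proof}
The transition matrix of $\partial_ZF(0,t)$ is $\partial_z\Phi(t,t',0)$. By~\eqref{eq:stab}, its norm is at most $ce^{-2\lambda(t-t')}$.

Choose $\rho_1>0$ such that $\mathcal K_1$ contains the closed ball of radius $2\rho_1$ around the origin. By~\eqref{eq:stab} there is $L$, independent of $\bar Z$ and $t''$, such that $|\bar Z(t)|\le\rho_1$ for $t\ge t''+L$. Let $\ell$ be a Lipschitz constant of $F$ in $Z$, and $\rho_0:=\rho_1e^{-\ell L}$. If $|z-\bar Z(t')|\le\rho_0$, then $\Phi(\cdot,t',z)$ stays within $\rho_1$ of $\bar Z$ on $[t',t'+L]$, so it lies in $\mathcal K_1$ at time $t'+L$. Hence $\int_{t'}^\infty|\Phi(t,t',z)|\,dt\le C$.

Set $G(t):=\partial_ZF(\Phi(t,t',z),t)-\partial_ZF(0,t)$, so that $\int_{t'}^\infty\|G\|\le C$. The Jacobian $J(t):=\partial_z\Phi(t,t',z)$ solves $\dot J=(\partial_ZF(0,t)+G)J$, and variation of constants gives
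\[
e^{2\lambda(t-t')}\|J(t)\|\le c+c\int_{t'}^t\|G(\tau)\|\,e^{2\lambda(\tau-t')}\|J(\tau)\|\,d\tau.
\]
By Gronwall's lemma, $\|J(t)\|\le Ce^{-2\lambda(t-t')}$. Integrating this bound along the segment from $z_1$ to $z_2$ proves the lemma.
\end{proof}

\end{document}
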